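\documentclass[11pt]{article}
\usepackage{amssymb,amsfonts,amsthm,amsmath}
\usepackage[margin=1.1in]{geometry}
\newcommand{\rr}{{\mathbb R}}
\newcommand{\zz}{{\mathbb Z}}
\newcommand{\cale}{{\mathcal E}}
\newcommand{\calr}{{\mathcal R}}
\newcommand{\calz}{{\mathcal Z}}
\newcommand{\calp}{{\mathcal P}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theorema}{Theorem A}
\newtheorem*{question}{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On the moments needed in a characterization of\\ exponential and Laplace distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rastegar and Roitershtein characterized the exponential distribution by a functional equation with real coefficients, assuming that all moments are finite and that the coefficients are non-resonant. We show that one explicit moment is enough, and that the equation is needed only near the origin. In this local form the order of the moment is optimal for every non-resonant coefficient vector. For non-negative random variables and the equation on the whole line, we remove both assumptions for almost every vector, and for every vector of length at least three in which all entries but at most one have the same sign. We also show that for real random variables non-resonance cannot be omitted for any number of coefficients, and that the companion characterization of the Laplace distribution needs no moment assumption.
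\end{abstract}

\section{Introduction}
\label{intro}
This paper is concerned with the regularity assumptions in a characterization of the exponential distribution. Throughout, $n\geq 2$ and $\mu_1,\ldots,\mu_n$ are distinct non-zero reals. We consider the equation
\begin{equation}
\label{eq}
\prod_{k=1}^n\varphi(\mu_kt)=\sum_{k=1}^n\theta_k\varphi(\mu_kt),
\end{equation}
where, unless stated otherwise,
\begin{equation}
\label{theta}
\theta_k=\prod_{j\neq k}\frac{\mu_k}{\mu_k-\mu_j},\qquad k=1,\ldots,n.
\end{equation}
A real random variable $X$ is a \emph{solution} if $\varphi(t)=E(e^{itX})$ satisfies \eqref{eq} for all $t\in\rr$, and a \emph{local solution} if it does so in some neighborhood of zero. We denote by $Y,Y_1,Y_2,\ldots$ independent exponential variables with mean one, and write $X\in\cale$ if $X$ is distributed as $cY$ for some $c\in\rr$, possibly $c=0$. Every $X\in\cale$ is a solution. The \emph{tail index} of $X$ is
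\[
\kappa=\kappa(X)=\sup\{s\geq 0: E|X|^s<\infty\}\in[0,\infty].
\]
Let
\[
d_m=\sum_{k=1}^n(\theta_k-1)\mu_k^m,\qquad D(s)=\sum_{k=1}^n(\theta_k-1)|\mu_k|^s,
\]
and
\[
\calr=\{m\in\zz: m\geq2,\ d_m=0\},\qquad \calz=\{s>0:D(s)=0\}.
\]
We call $\mu=(\mu_1,\ldots,\mu_n)$ \emph{non-resonant} if $\calr=\emptyset$. The set $\calz$ has at most $n-1$ elements. We put $\alpha^*=\max\calz$, with $\alpha^*=0$ if $\calz$ is empty. Our main result is the following.

\begin{theorem}
\label{main}
Let $\mu_1,\ldots,\mu_n$, $n\geq2$, be distinct non-zero real numbers.
\begin{enumerate}
\item[(i)] If $X$ is a local solution, then either $X$ has moments of all orders, or $\kappa\in\calz$ and $E|X|^\kappa=\infty$.
\item[(ii)] If $X$ is a local solution, $E|X|^{\alpha^*}<\infty$, and $E(X^m)=m!\,(EX)^m$ for each $m\in\calr$, then $X\in\cale$.
\item[(iii)] If $\mu$ is non-resonant, then every $\alpha\in\calz$ is the tail index of a local solution.
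\end{enumerate}
In particular, for non-resonant $\mu$ and $p\geq0$, all local solutions with $E|X|^p<\infty$ belong to $\cale$ if and only if $p\geq\alpha^*$.
\end{theorem}

The proof occupies Section~\ref{pmain}. The characterization goes back to Arnold and Villase\~nor \cite{arnold}, who treated $\mu=(1,1/2)$ and non-negative variables with a density and a finite mean. Yanev \cite{yanev} allowed any positive coefficients, for non-negative variables with a density that satisfy Cram\'er's condition. Rastegar and Roitershtein \cite{rr} proved that if $\mu$ is non-resonant, then every solution whose characteristic function is infinitely differentiable at zero belongs to $\cale$. Their smoothness assumption is equivalent to the finiteness of all moments.

Theorem~\ref{main} replaces that assumption by a single moment. When the coefficients have a common sign, $\alpha^*=1$, so a finite mean suffices. When the signs are mixed, it can happen that no assumption at all remains. This is so, for example, if $\mu_1=1$ and the other coefficients are negative with sum at least $-3/4$ (Remark~\ref{example}). Part~(ii) also applies to resonant vectors, where it requires at most $2n-3$ moment identities unless the set $\{\mu_1,\ldots,\mu_n\}$ is symmetric about zero (Remark~\ref{finite}).

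The model for a result of this type is Linnik's refinement of the Marcinkiewicz theorem on identically distributed linear forms, in which the required moment is also governed by the largest real zero of an exponential sum \cite[Chapter~2]{klr}. To locate the tail index we use Landau's theorem on Mellin transforms, a device employed for fixed points of the smoothing transform in \cite{adm}. The weights in \eqref{eq} generally have both signs, so the results for those fixed points do not apply directly.

It was conjectured in \cite{rr} that non-resonance is superfluous when $n\geq3$. Salazar \cite[Counterexample~6.1]{salazar} disproved this for $n=3$ by observing that Laplace variables are solutions for $\mu=(1,2,-2/3)$. The next theorem shows that for non-negative variables the conjecture is true when $n=3$, and for a class of sign patterns in every dimension, even without any moments.

\begin{theorem}
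\label{positive}
Let $X\geq0$ be a solution. Then $X\in\cale$ in each of the following cases.
\begin{enumerate}
\item[(i)] All the coefficients have the same sign.
\item[(ii)] All the coefficients but one have the same sign, and either $n\geq3$, or $n=2$ and $\mu_1+\mu_2\neq0$.
\item[(iii)] $\mu=(a_1,\ldots,a_l,-\tau b_1,\ldots,-\tau b_{n-l})$ with $a_i,b_j>0$, and $\tau>0$ lies outside a countable set that depends only on the $a_i$ and $b_j$.
\end{enumerate}
In particular, for Lebesgue almost every $\mu$ all non-negative solutions belong to $\cale$.
\end{theorem}

The exception in (ii) is needed: as noted in \cite{rr}, a fair Bernoulli variable is a solution for $\mu=(1,-1)$. For real variables the situation is different.

\begin{theorem}
\label{examples}
For every $n\geq3$ and $\alpha\in(1,2]$ there are a vector $\mu$ with exactly one negative entry and $\calz=\{\alpha\}$, and a symmetric non-degenerate solution $X$, such that:
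\begin{enumerate}
\item[(i)] if $\alpha<2$, then $\calr=\emptyset$ and $\kappa(X)=\alpha$;
\item[(ii)] if $\alpha=2$, then $\calr=\{2\}$ and $X$ has moments of all orders.
\end{enumerate}
\end{theorem}

Part~(ii) refutes the conjecture of \cite{rr} for every $n\geq3$. Part~(i) gives vectors for which $\alpha^*$ is optimal even if \eqref{eq} is imposed on the whole line. The same is true of all vectors with entries of one sign, since $\varphi(t)=1/(1+|t|)$ then defines a solution with tail index one, namely the product of $Y$ and an independent standard Cauchy variable. For the remaining non-resonant vectors we prove optimality only among local solutions.

For the Laplace distribution, the smoothness assumption in the second theorem of \cite{rr} can be deleted altogether.

\begin{theorem}
\label{laplace}
Let $\mu_1,\ldots,\mu_n$, $n\geq2$, be distinct positive numbers. Suppose that the characteristic function of $X$ satisfies \eqref{eq} near zero with $\theta_k=\prod_{j\neq k}\mu_k^2/(\mu_k^2-\mu_j^2)$. Then $\varphi(t)=1/(1+ct^2)$ for some $c\geq0$ and all $t\in\rr$.
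\end{theorem}

Theorems~\ref{positive}, \ref{examples} and \ref{laplace} are proved in Sections~\ref{ppositive}, \ref{pexamples} and \ref{plaplace}. We have not been able to decide whether Theorem~\ref{positive}(iii) has any true exceptions when $n\geq4$.

\begin{question}
For $n\geq4$ and arbitrary $\mu$, does every non-negative solution belong to $\cale$?
\end{question}

\section{Proof of Theorem~\ref{main}}
\label{pmain}
Let $X_1,\ldots,X_n$ be independent copies of $X$, and $S=\sum_k\mu_kX_k$. Thus $X$ is a solution exactly when
\begin{equation}
\label{laws}
P(S\in\cdot\,)=\sum_{k=1}^n\theta_kP(\mu_kX\in\cdot\,).
\end{equation}
The letter $C$ denotes constants that may change from line to line. Expanding the partial fraction identity $\prod_k(1-\mu_kz)^{-1}=\sum_k\theta_k(1-\mu_kz)^{-1}$ at zero and at infinity gives the known relations (cf.~\cite{rr,yanev})
\begin{gather}
\label{sums}
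\sum_k\theta_k=1,\qquad \sum_k\theta_k\mu_k^{-j}=0\quad(1\leq j\leq n-1),\\
\label{dm}
d_m=\sum_{j_1+\cdots+j_n=m}\mu_1^{j_1}\cdots\mu_n^{j_n}-\sum_k\mu_k^m\quad(m\geq1),
\end{gather}
where the $j_k$ are non-negative integers. By \eqref{dm}, vectors with entries of one sign are non-resonant.

\begin{lemma}
\label{zeros}
The set $\calz$ has at most $n-1$ elements. If the $\mu_k$ have the same sign, then $\calz=\{1\}$ and $D'(1)>0$. Otherwise $\calz\subset(1,\infty)$.
\end{lemma}
\begin{proof}
A real linear combination of $n$ real exponentials has at most $n-1$ real zeros unless it vanishes identically, and $D(0)=1-n\neq0$. By \eqref{laws} for $X=Y$,
\begin{equation}
\label{Dprob}
\Gamma(1+s)D(s)=E\Big(\Big|\sum_k\mu_kY_k\Big|^s-\sum_k|\mu_kY_k|^s\Big),\qquad s>0.
\end{equation}
This is negative for $s<1$, and also for $s=1$ if the signs are mixed. If the signs agree, it is zero for $s=1$ and positive for $s>1$. In that case its derivative at $s=1$ is $\sum_kE\big(\xi_k\log(\sum_j\xi_j/\xi_k)\big)>0$, where $\xi_k=|\mu_k|Y_k$.
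\end{proof}

Write $\br{x}=\min(1,|x|)$.

\begin{lemma}
\label{remainder}
Let $N\geq1$ be an integer, and let $\psi\in C^1(\rr)$ be bounded, with $\psi(0)=0$ and $|\psi'(x)|\leq C\br{x}^{2N-1}$. Then for any random variable $X$ and all $t>0$,
\[
\Big|E\psi(tS)-\sum_kE\psi(t\mu_kX)\Big|\leq C\,E\big(\br{tX}^{2N-1}\big)\,E\br{tX}.
\]
\end{lemma}
\begin{proof}
Let $|x_1|\geq\cdots\geq|x_n|$. Then $|\psi(\sum_kx_k)-\psi(x_1)|\leq C\br{x_1}^{2N-1}\br{x_2}$, by the mean value theorem if $|x_2|\leq1$ and by boundedness otherwise. For $k\geq2$ the same bound holds for $|\psi(x_k)|$, because $|\psi(x)|\leq C\br{x}^{2N}$. Hence, for real $x_1,\ldots,x_n$ in any order,
\[
\Big|\psi\Big(\sum_kx_k\Big)-\sum_k\psi(x_k)\Big|\leq C\sum_{j\neq k}\br{x_j}^{2N-1}\br{x_k}.
\]
Substitute $x_k=t\mu_kX_k$ and use independence.
\end{proof}

We will apply the lemma to
\[
\psi_N(x)=\Big(1-\frac{\sin x}{x}\Big)^N,\qquad\text{and we set}\quad u_N(t)=E\psi_N(tX).
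\]
The function $\psi_N$ is even and lies between two positive multiples of $\br{x}^{2N}$. It is also the Fourier transform of a finite signed measure on $[-N,N]$. Therefore a local solution satisfies $E\psi_N(tS)=\sum_k\theta_ku_N(|\mu_k|t)$ for small $t>0$. By Lemma~\ref{remainder}, the inequality
\begin{equation}
\label{key}
\Big|\sum_kc_ku_N(|\mu_k|t)\Big|\leq C\,E\big(\br{tX}^{2N-1}\big)\,E\br{tX}\qquad\text{for all small }t>0
\end{equation}
then holds with $c_k=\theta_k-1$. Moreover, for $0<s<2N$,
\begin{equation}
\label{mellin}
\int_0^\infty u_N(t)\,t^{-s-1}dt=\gamma_N(s)E|X|^s,\qquad \gamma_N(s):=\int_0^\infty\psi_N(x)\,x^{-s-1}dx\in(0,\infty).
\end{equation}

\begin{lemma}
\label{somemoment}
Every local solution has $\kappa>0$.
\end{lemma}
\begin{proof}
Write $u=u_1$. For $R>0$, the Cauchy--Schwarz inequality gives
\[
(E\br{tX})^2\leq2R^2t^2+2P(|X|>R)\,E\big(\br{tX}^2\big).
\]
Take $R$ large and use \eqref{key} for small $t$ and the boundedness of $u$ for the other $t$. This yields
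\begin{equation}
\label{quarter}
\Big|\sum_k(\theta_k-1)u(|\mu_k|t)\Big|\leq\tfrac14u(t)+C\br{t}^2,\qquad t>0.
\end{equation}
For $s,\eta\in(0,1)$ let $w(t)=\min(t^{-s},\eta^{-2s}t^s)$ and $I_\eta=\int_0^\infty u(t)w(t)\,dt/t<\infty$. Since $\log w$ is an $s$-Lipschitz function of $\log t$,
\[
\int_0^\infty u(|\mu_k|t)w(t)\,\frac{dt}t=(1+O(s))I_\eta
\]
uniformly in $\eta$. As $\sum_k(\theta_k-1)=1-n$, we can fix $s$ so small that integrating \eqref{quarter} against $w(t)\,dt/t$ gives
\[
\tfrac12I_\eta\leq\tfrac14I_\eta+C\int_0^\infty\br{t}^2t^{-s-1}dt
\]
for all $\eta$. Let $\eta\downarrow0$. By monotone convergence and \eqref{mellin}, $E|X|^s<\infty$.
\end{proof}

\begin{lemma}
\label{landau}
Suppose that $0<\kappa<\infty$, $2N>\kappa+1$, and \eqref{key} holds for some real $c_1,\ldots,c_n$. Then $F(s)=\sum_kc_k|\mu_k|^s$ vanishes at $\kappa$. If $F\not\equiv0$, then also $E|X|^\kappa=\infty$.
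\end{lemma}
\begin{proof}
The function $r(t)=\sum_kc_ku_N(|\mu_k|t)$ is bounded. By \eqref{key}, it is $O(t^{\beta+\min(\beta,1)})$ as $t\downarrow0$ for every $\beta\in(0,\kappa)$. Thus $\int_0^\infty r(t)t^{-s-1}dt$ is analytic for $0<\re s<\kappa+\min(\kappa,1)$. For $0<\re s<\kappa$ it equals $F(s)\gamma_N(s)E|X|^s$. Since $\gamma_N$ is analytic and non-zero near $\kappa$, the product $F(s)E|X|^s$ continues analytically to a neighborhood of $\kappa$.

Landau's theorem \cite[Chapter~II, Theorem~5b]{widder} states that the Laplace transform of a positive measure on $[0,\infty)$ is singular at its abscissa of convergence, if the latter is finite. Applied to the law of $\log|X|$ on $\{|X|\geq1\}$, it shows that $E|X|^s$ is singular at $\kappa$. Hence $F(\kappa)=0$. If $F\not\equiv0$, the singularity is a pole, so $E|X|^s\to\infty$ as $s\uparrow\kappa$.
\end{proof}

\begin{proof}[Proof of parts (i) and (ii)]
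Part~(i) follows from Lemmas~\ref{somemoment} and \ref{landau} with $F=D$. We note for later use that its proof applies to any real weights with $\sum_k\theta_k=1$.

If $E|X|^{\alpha^*}<\infty$, then all moments are finite by (i), and we can finish with the moment recursion of \cite{rr}. Differentiating \eqref{eq} $m$ times at zero gives
\begin{equation}
\label{recursion}
d_mE(X^m)=\sum_{\substack{j_1+\cdots+j_n=m\\ j_1,\ldots,j_n<m}}\frac{m!}{j_1!\cdots j_n!}\prod_k\mu_k^{j_k}E(X^{j_k}),\qquad m\geq2.
\end{equation}
The variable $cY$ with $c=EX$ satisfies the same identities. By induction, $X$ and $cY$ have the same moments: we use \eqref{recursion} for $m\notin\calr$ and the hypothesis for $m\in\calr$. The law of $cY$ is determined by its moments, which proves (ii).
\end{proof}

We turn to part~(iii). Let $\mu$ be non-resonant and $\alpha\in\calz$. Then $\alpha\geq1$, and $\alpha$ is not an even integer, because $D(m)=d_m$ for even $m$. Put
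\[
\widetilde D(s)=\sum_k(\theta_k-1)\sign(\mu_k)|\mu_k|^s.
\]
Neither $D$ nor $\widetilde D$ vanishes identically, since $\widetilde D(3)=d_3\neq0$. We first solve \eqref{eq} near zero without regard to positive definiteness, and then find a probability density whose Fourier transform agrees with this solution near zero.

Fix an integer $K>\alpha+2$. A function $g$ is Hermitian if $g(-t)=\overline{g(t)}$. Let $B_\beta$ be the real Banach space of Hermitian $g\in C^K(\rr\setminus\{0\})$ with
\[
\|g\|_\beta=\max_{0\leq j\leq K}\,\sup_{t\neq0}|t|^{j-\beta}|g^{(j)}(t)|<\infty.
\]
Write $g=O_K(|t|^\beta)$ if the corresponding bounds hold near zero. Fix a smooth even real function $\chi$, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$, and let $\chi_\delta(t)=\chi(t/\delta)$.

\begin{lemma}
\label{germ}
For every $c\in\rr$ there is a Hermitian $\rho=O_K(|t|^{\alpha+1/2})$ such that
\[
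\varphi(t)=\frac1{1-it}+c|t|^\alpha+\rho(t)
\]
satisfies \eqref{eq} near zero.
\end{lemma}
\begin{proof}
For $\varphi=1+g$, equation \eqref{eq} reads $Lg=Q(g)$, where
\begin{equation}
\label{LQ}
Lg(t)=\sum_k(\theta_k-1)g(\mu_kt),\qquad Q(g)(t)=\sum_{J\subset\{1,\ldots,n\},\,|J|\geq2}\ \prod_{k\in J}g(\mu_kt).
\end{equation}
Identify a Hermitian function with its restriction to $t>0$. Then $L$ acts separately on the real and imaginary parts, as linear combinations of the dilations $g(t)\mapsto g(at)$, $a\in\{|\mu_1|,\ldots,|\mu_n|\}$. The coefficients are those of $D$ and $\widetilde D$, respectively. Dilation by $a$ multiplies $\|\cdot\|_\beta$ by $a^\beta$. For large $\beta$, therefore, the largest dilation with a non-zero total coefficient dominates the others in each combination, and $L$ is invertible on $B_\beta$ by a Neumann series. Fix such a $\beta>\alpha+1$.

Next we construct an approximate solution. Let $\calp_\gamma$ consist of the Hermitian functions equal to $t^\gamma P(\log t)$ for $t>0$, where $P$ is a complex polynomial. We call its elements terms of order $\gamma$. Orders add under multiplication. On $\calp_\gamma$ the operator $L$ acts by
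\[
P\mapsto D(\gamma+\partial)\re P+i\widetilde D(\gamma+\partial)\im P,
\]
where $\partial$ is differentiation. A non-zero power series in $\partial$ maps the polynomials onto themselves, so $L\calp_\gamma=\calp_\gamma$.

Start with $g=\sum_{1\leq j\leq\beta}(it)^j+c|t|^\alpha$. Since $1/(1-it)$ satisfies \eqref{eq} and $L|t|^\alpha=0$, the error $Lg-Q(g)$ is a finite sum of terms of order at least $\alpha+1$. If $\gamma$ is the lowest order present, we cancel that term by adding an element of $\calp_\gamma$ to $g$. This changes $Q(g)$ only in orders at least $\gamma+1$. All orders lie in the locally finite set $\{j+l\alpha:j,l=0,1,\ldots\}$. Hence finitely many steps produce a function $g_0$ with
\[
g_0=\frac{it}{1-it}+c|t|^\alpha+O_K(|t|^{\alpha+1/2}),\qquad Lg_0-Q(g_0)=O_K(|t|^{\beta+1}).
\]

Finally, consider the map
\[
\Phi(h)=L^{-1}\big[\chi_\delta\cdot\big(Q(g_0+h)-Lg_0\big)\big]
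\]
on the closed unit ball of $B_\beta$. The functions $t^j\chi_\delta^{(j)}(t)$ are bounded uniformly in $\delta$, so $\|\Phi(0)\|_\beta\leq C\delta$ for small $\delta$. The difference $Q(g_0+h_1)-Q(g_0+h_2)$ is a sum of products. Each consists of a dilate of $h_1-h_2$ and one or more factors that are $O_K(|t|)$, uniformly on the ball. By the Leibniz rule, $\|\Phi(h_1)-\Phi(h_2)\|_\beta\leq C\delta\|h_1-h_2\|_\beta$. For small $\delta$ there is thus a fixed point $h$, and $\varphi=1+g_0+h$ satisfies \eqref{eq} for $|t|\leq\delta/2$.
\end{proof}

\begin{proof}[Proof of part (iii)]
Apply Lemma~\ref{germ} with $c=-\pi/\big(\Gamma(1+\alpha)\sin(\pi\alpha/2)\big)$. Write $\widehat f(t)=\int e^{itx}f(x)\,dx$. For a small $\delta>0$, define a real bounded function $f_0$ by $\widehat{f_0}=\chi_\delta\cdot(c|t|^\alpha+\rho)$. Then
\begin{equation}
\label{tail}
f_0(x)=|x|^{-1-\alpha}+O(|x|^{-3/2-\alpha}),\qquad|x|\to\infty.
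\end{equation}
Indeed, the distributional inverse transform of $c|t|^\alpha$ equals $|x|^{-1-\alpha}$ away from zero, and that of $(1-\chi_\delta)|t|^\alpha$ decays rapidly. To estimate the contribution of $\chi_\delta\rho$, split this function with the cutoff $\chi_{1/|x|}$, bound the inner part directly, and integrate the outer part by parts $K$ times.

Let $m=\lfloor\alpha\rfloor$. We claim that
\begin{equation}
\label{vanish}
\lim_{R\to\infty}\int_{-R}^Rx^jf_0(x)\,dx=0,\qquad j=0,\ldots,m.
\end{equation}
For $j<\alpha$ this holds because $x^jf_0$ is integrable and $\widehat{f_0}=O(|t|^\alpha)$. If $j=\alpha$, then $j$ is odd and only the odd part of $f_0$ contributes. That part is $O(|x|^{-3/2-\alpha})$ and its transform is $O(|t|^{\alpha+1/2})$, so the same argument applies.

Choose $R>1$ large and then $\eta>0$ small. There is a unique polynomial $P$ of degree at most $m$ for which
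\[
v=(\eta-f_0)\one_{[-R,R]}+P\,\one_{[0,1]}
\]
has vanishing moments of orders $0,\ldots,m$. By \eqref{vanish} and \eqref{tail}, we can arrange that $|P|\leq e^{-1}$ on $[0,1]$ and that $f_0(x)\geq\frac12|x|^{-1-\alpha}$ for $|x|>R$. The function
\[
f_1(x)=e^{-x}\one_{\{x\geq0\}}+f_0(x)+v(x)
\]
then lies between two positive multiples of $(1+|x|)^{-1-\alpha}$.

Let $\omega$ be the real Schwartz function with $\widehat\omega=\chi$, and let $\omega_\varepsilon(x)=\varepsilon\omega(\varepsilon x)$ for $0<\varepsilon<1$. Taylor's formula and the vanishing moments of $v$ give
\[
|v*\omega_\varepsilon(x)|\leq C\varepsilon^{m+2}(1+\varepsilon|x|)^{-1-\alpha}\leq C\varepsilon^{m+1-\alpha}(1+|x|)^{-1-\alpha}.
\]
Since $m+1>\alpha$, for small $\varepsilon$ the function $f=f_1-v*\omega_\varepsilon$ also lies between two positive multiples of $(1+|x|)^{-1-\alpha}$. Its transform $(1-it)^{-1}+\widehat{f_0}+(1-\chi_\varepsilon)\widehat v$ equals $\varphi$ near zero. In particular $\int f=1$, and $f$ is the density of a local solution with tail index $\alpha$.
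\end{proof}

The last assertion of the theorem follows from (ii) and from (iii) with $\alpha=\alpha^*$.

\begin{remark}
\label{example}
Let $\mu=(1,-b_2,\ldots,-b_n)$ with $b_k>0$ and $b=\sum_kb_k\leq3/4$, and let $\xi=\sum_k\mu_kY_k$. By Jensen's inequality, $EF(\xi)\leq EF(Y_1-bY)$ for convex $F$. Hence $E|\xi|^s\leq\Gamma(1+s)(1+b^{s+1})/(1+b)<\Gamma(1+s)$ for $s\geq1$. By \eqref{Dprob}, $\calz=\emptyset$, and so $\calr$ contains no even integer. For odd $m\geq3$,
\[
\sum_k\theta_k\mu_k^m=\frac{E(\xi^m)}{m!}<\frac{E(\xi_+^m)}{m!}\leq\frac1{1+b}\leq1-b^3\leq\sum_k\mu_k^m.
\]
Thus $\calr=\emptyset$, and every local solution belongs to $\cale$.
\end{remark}

\begin{remark}
\label{finite}
For arbitrary $\mu$, the even elements of $\calr$ are zeros of $D$ and the odd ones are zeros of $\widetilde D$. Since $\widetilde D(1)=0$, we have $|\calr|\leq2n-3$ unless $\widetilde D\equiv0$. In the latter case \eqref{sums} gives $\sum_k\mu_k^{-j}=0$ for odd $j<n$. By Newton's identities, the elementary symmetric functions of the $1/\mu_k$ of odd order less than $n$ vanish. For even $n$ this says that $\{\mu_k\}$ is symmetric about zero. For odd $n$ it says that $\prod_k(x-1/\mu_k)$ is an odd polynomial plus a non-zero constant. The $|\mu_k|$ are then distinct, so $\widetilde D\equiv0$ forces $\theta_k=1$ for all $k$, contrary to \eqref{sums}.
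\end{remark}

\section{Proof of Theorem~\ref{positive}}
\label{ppositive}
Multiplying $\mu$ by a non-zero real number changes neither the weights nor the solutions. We will use the following theorem of Lau and Rao \cite{laurao}.

\begin{theorema}
Let $\sigma$ be a $\sigma$-finite measure on $[0,\infty)$ with $\sigma(\{0\})<1$. Let $G\geq0$ be a locally integrable function on $[0,\infty)$, not zero almost everywhere, such that $G(x)=\int G(x+y)\,\sigma(dy)$ for almost all $x\geq0$. Then $G(x)=e^{-\lambda x}p(x)$ almost everywhere, where $\lambda\in\rr$ and every point of the support of $\sigma$ is a period of $p$.
\end{theorema}

\begin{proof}[Proof of part (i)]
We may take $\mu_k>0$. By Theorem~\ref{main} and Lemma~\ref{zeros}, $\kappa\geq1$, and it suffices to show that $EX<\infty$. For $x_k\geq0$ and $1/2\leq s<1$,
\begin{equation}
\label{defect}
\sum_kx_k^s-\Big(\sum_kx_k\Big)^s\leq C(1-s)\sum_{j\neq k}(x_jx_k)^{s/2},
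\end{equation}
with $C$ depending only on $n$. To see this, assume by homogeneity that $\sum_kx_k=1$, and let $x_1\geq1/n$ be the largest term. We have $x_k^s-x_k\leq(1-s)x_k^s\log(1/x_k)$. For $k\geq2$ we use $x_k^s\log(1/x_k)\leq Cx_k^{s/2}$, and for $k=1$ we use $\log(1/x_1)\leq n(1-x_1)\leq n\sum_{k\geq2}x_k^{s/2}$. Since $x_k^{s/2}\leq n(x_1x_k)^{s/2}$, \eqref{defect} follows.

By \eqref{laws} and \eqref{defect},
\[
-D(s)E(X^s)=E\Big(\sum_k(\mu_kX_k)^s-S^s\Big)\leq C(1-s)\big(1+E(X^{1/2})\big)^2.
\]
As $D(1)=0$ and $D'(1)>0$, the moment $E(X^s)$ stays bounded as $s\uparrow1$. Hence $EX<\infty$.
\end{proof}

\begin{proof}[Proof of part (ii)]
If $n=2$ and $\mu_1\mu_2<0$, then $\theta_1,\theta_2\in(0,1)$, so $\calz=\emptyset$. Also $d_m=\mu_1\mu_2(\mu_1^{m-1}-\mu_2^{m-1})/(\mu_1-\mu_2)\neq0$ for $m\geq2$, and Theorem~\ref{main} applies.

Let $n\geq3$. We may assume that $\mu=(1,-b_2,\ldots,-b_n)$ with $0<b_2<\cdots<b_n$, and that $P(X>0)>0$. Put $G(x)=P(X>x)$ and $V=\sum_{k\geq2}b_kX_k$. Then $\theta_1>0$, and \eqref{laws} gives
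\begin{equation}
\label{icfe}
EG(x+V)=P(S>x)=\theta_1G(x),\qquad x\geq0.
\end{equation}

First, $X$ is unbounded. Otherwise, let $x_-\leq x_+$ be the endpoints of its support. By \eqref{icfe}, the right endpoint $x_+-x_-\sum_kb_k$ of the support of $S$ equals $x_+$, so $x_-=0$. The left endpoint of the support of $S$ is then $-x_+\sum_kb_k<-x_+b_n$. This contradicts \eqref{laws}, whose right-hand side has no mass below $-x_+b_n$.

Thus $G>0$, and $\theta_1G(0)=EG(V)>P(V=0)G(0)$. Theorem~A applies with $\sigma=P(V\in\cdot\,)/\theta_1$. By right-continuity, $e^{\lambda x}G(x)$ extends to a right-continuous periodic function on $\rr$ whose group of periods contains the support of $V$. Here $\lambda>0$, since $G(x)\to0$.

If the group is dense, then $G(x)=G(0)e^{-\lambda x}$ for $x\geq0$. The only possible atom of $X$ is then at zero, so $P(S=0)=P(X=0)^n$. On the other hand, $P(S=0)=P(X=0)$ by \eqref{laws}. Hence $P(X=0)=0$ and $X$ is exponential.

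It remains to exclude the case in which the group is $\ell\zz$ with $\ell>0$. Then $V\in\ell\zz$ almost surely. Replacing $X_k$ by an independent copy $X_k'$, we see that $b_k(X_k-X_k')\in\ell\zz$. So $X$ is a lattice variable, the differences of its atoms generate a group $h\zz$ with $h>0$, and $b_kh\in\ell\zz$ for all $k\geq2$. If $x>0$ is an atom, so is $x+\ell$, whence $\ell\in h\zz$. The $b_k$ are therefore positive integers, and $b:=b_n>1$.

The function $M(z)=E(e^{zX})$ is finite for $\re z<\lambda$ and tends to infinity as $z\uparrow\lambda$. It also satisfies $|M(z+2\pi i/h)|=|M(z)|$. By \eqref{laws}, for $0<\re z<\lambda$,
\[
M(-z/b)\prod_{k=2}^nM(b_kz/b)=\theta_1M(-z/b)+\sum_{k=2}^n\theta_kM(b_kz/b).
\]
Divide by $M(z)$ and let $z$ tend horizontally to $z_j=\lambda+2\pi ij/h$. We obtain
\[
M(-z_j/b)\prod_{k=2}^{n-1}M(b_kz_j/b)=\theta_n,\qquad j=0,1.
\]
Each factor is positive for $j=0$, and its modulus is no larger for $j=1$. Consequently $|M(-z_1/b)|=M(-\lambda/b)$, which means that $e^{-2\pi iX/(bh)}$ is almost surely constant. But then $h\in bh\zz$, which is impossible for $b>1$.
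\end{proof}

\begin{proof}[Proof of part (iii)]
By (i) and (ii), we may assume that $2\leq l\leq n-2$. By \eqref{dm}, each $d_m$, $m\geq2$, is a polynomial in $\tau$ that is positive at $\tau=0$. So $\mu$ is non-resonant for all but countably many $\tau$. It suffices to show that only countably many $\tau$ admit a non-negative solution with $\kappa<\infty$.

Let $X$ be such a solution. Then $\kappa>1$ by Theorem~\ref{main}(i) and Lemma~\ref{zeros}. Apply \eqref{laws} and Lemma~\ref{remainder} to $\psi_N\one_{(0,\infty)}$ and to $\psi_N\one_{(-\infty,0)}$. Since $X\geq0$, this gives \eqref{key} with $c_k=(\theta_k-1)\one_{\{\mu_k>0\}}$ and with $c_k=(\theta_k-1)\one_{\{\mu_k<0\}}$. By Lemma~\ref{landau}, $s=\kappa$ satisfies both
\[
\sum_{\mu_k>0}(\theta_k-1)\mu_k^s=0\qquad\text{and}\qquad\sum_{\mu_k<0}(\theta_k-1)|\mu_k|^s=0.
\]
Let $\xi=\sum_ia_iY_i$ and $\zeta=\sum_jb_jY_{l+j}$. By \eqref{laws} for exponential variables, these equations are equivalent to
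\[
E\big((\xi-\tau\zeta)_+^s\big)=\Gamma(1+s)\sum_ia_i^s,\qquad E\big((\zeta-\xi/\tau)_+^s\big)=\Gamma(1+s)\sum_jb_j^s.
\]

The left-hand side of the first equation is real-analytic in $(s,\tau)\in(1,\infty)\times(0,\infty)$, since it equals $\Gamma(1+s)\sum_{i\leq l}\theta_ia_i^s$. Its derivative in $\tau$ is negative, and it decreases from $E(\xi^s)>\Gamma(1+s)\sum_ia_i^s$ to zero. So for each $s>1$ the first equation has a unique root $\tau_1(s)$, and $\tau_1$ is real-analytic. Moreover, $\tau_1(s)\to0$ as $s\downarrow1$, because $E(\xi-\tau\zeta)_+<\sum_ia_i$ for every $\tau>0$. In the same way, the second equation has a unique, real-analytic root $\tau_2(s)$, and $\tau_2(s)\to\infty$ as $s\downarrow1$. Thus $\tau_1(s)=\tau_2(s)$ for at most countably many $s$, and $\tau$ must be one of the corresponding values. This proves (iii).

The vectors excluded in this argument form a Borel set: they are given by countably many polynomial equations and by the projection of a $\sigma$-compact set of pairs $(\mu,s)$. By Fubini's theorem, this set has Lebesgue measure zero.
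\end{proof}

\section{Proof of Theorem~\ref{examples}}
\label{pexamples}
We choose $\mu$ so that, on symmetric laws, the signed mixture in \eqref{laws} is inverted by multiplication by a positive random factor. The equation then becomes a fixed point equation for a smoothing transform.

\begin{lemma}
\label{inverse}
Let $n\geq3$ and $\alpha\in(1,2]$. There are $q\in(0,1)$, integers $0=m_1<\cdots<m_n$, and a vector $\mu$ with $\mu_1=1$, $|\mu_k|=q^{m_k}$ and exactly one negative entry, such that:
\begin{enumerate}
\item[(a)] $\theta_k<1$ for $k\geq2$, and $D(\alpha)=0$;
\item[(b)] with $T(x)=\sum_k\theta_kx^{m_k}$, we have $1/T(x)=\sum_{j\geq0}\pi_jx^j$ for $|x|\leq1$, where $\pi_j\geq0$ and $\sum_j\pi_j=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $\mu_1=1$, $\mu_2=q$, $\mu_3=-q^2$, and $\mu_k=q^{N+k}$ for $4\leq k\leq n$. As $N\to\infty$, locally uniformly in $q\in(0,1)$,
\[
\theta_1\to\frac1{(1-q)(1+q^2)},\qquad\theta_2\to-\frac q{1-q^2},\qquad\theta_3\to\frac{q^3}{(1+q)(1+q^2)},
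\]
and $\theta_k=O(q^{3N})$ for $k\geq4$. The limit of $D(s)$ is the corresponding function for $(1,q,-q^2)$, which is increasing in $s$. At $s=\alpha$ this limit is $q+O(q^\alpha)$ as $q\downarrow0$, and hence is positive for some $q_0\in(0,2/3)$. For $q=2/3$ it is at most its value at $s=2$, which by \eqref{dm} is $q(1-q-q^2)<0$. So for all large $N$ there is $q_N\in[q_0,2/3]$ for which (a) holds. Pass to a subsequence along which $q_N\to q_*$.

The corresponding polynomials $T_N$ converge locally uniformly in $|x|<q_*^{-3}$ to
\[
T_*(x)=\frac{(1-q_*^2x)(1-r_*x)}{(1-q_*)(1+q_*^2)},\qquad r_*=\frac{q_*(1-q_*)}{1+q_*}\in(0,1).
\]
Since $n\geq3$, \eqref{sums} gives $T_N(q_N^{-2})=\sum_k\theta_k\mu_k^{-2}=0$. Fix $R\in(q_*^{-2},q_*^{-3})$ with $R\neq1/r_*$, and apply Hurwitz's theorem in $|x|\leq R$ for large $N$. If $1/r_*>R$, then $q_N^{-2}$ is the only zero of $T_N$ in this disc, and we put $r_N=0$. If $1/r_*<R$, there is exactly one more zero, counted with multiplicity. It is real because $T_N$ has real coefficients. We denote it by $1/r_N$, so that $r_N\to r_*$.

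In both cases
\[
H_N(x)=\frac{(1-q_N^2x)(1-r_Nx)}{T_N(x)}=\sum_{j\geq0}h_{N,j}x^j
\]
is analytic on the closed disc. It converges uniformly on $|x|=R$ to a positive multiple of either $1/(1-r_*x)$ or $1$. The Taylor coefficients $h_j$ of the limit are non-negative, and $h_0>0$. By Cauchy's estimates, $|h_{N,j}-h_j|\leq\varepsilon_NR^{-j}$ with $\varepsilon_N\to0$. The coefficient of $x^l$ in $H_N(x)/(1-q_N^2x)$ is therefore
\[
q_N^{2l}\sum_{j=0}^lh_{N,j}q_N^{-2j}\geq q_N^{2l}\Big(h_0-\varepsilon_N\sum_{j\geq0}(Rq_N^2)^{-j}\Big).
\]
For large $N$ this is positive for all $l$. Division by $1-r_Nx$ preserves positivity of the coefficients. Finally, $T_N$ has no zeros in $|x|\leq1$, and $T_N(1)=1$. This proves (b).
\end{proof}

Take $\mu$ from the lemma. By (a), $D$ is strictly increasing and $d_m\geq D(m)$ for all $m\geq2$. Hence $\calz=\{\alpha\}$, and $\calr$ is as stated in the theorem.

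The rest is the standard construction of fixed points of a smoothing transform as scale mixtures of stable laws \cite{durrett}, with existence obtained by contraction as in \cite{rosler}. Let $P(A=q^j)=\pi_j$ and $B_k=(A|\mu_k|)^\alpha\leq1$. Since $E(A^s)=1/T(q^s)$,
\[
\beta_j:=E\Big(\sum_kB_k^j\Big)=\frac{\sum_k|\mu_k|^{\alpha j}}{\sum_k|\mu_k|^{\alpha j}+D(\alpha j)}.
\]
Thus $\beta_1=1$ and $\beta_j<1$ for $j\geq2$.

Consider the map that sends the law of $W$ to the law of $\sum_kB_kW_k$, where the $W_k$ are independent copies of $W$, independent of $A$. It preserves the laws on $[0,\infty)$ with mean one and finite variance, which form a complete space under the quadratic Wasserstein distance. If $(W_k,W_k')$ are independent copies of a coupling of two such laws, then
\[
E\Big[\Big(\sum_kB_k(W_k-W_k')\Big)^2\Big]=\beta_2E\big[(W_1-W_1')^2\big].
\]
So the map is a contraction, and its iterates $W^{(l)}$, started from $W^{(0)}=1$, converge in law to a fixed point $W$ with mean one. Suppose that $j\geq2$ and that the moments of the iterates of order less than $j$ are bounded in $l$. The multinomial formula gives $E[(W^{(l+1)})^j]\leq\beta_jE[(W^{(l)})^j]+C$, so the moments of order $j$ are bounded too. By induction and Fatou's lemma, $W$ has moments of all orders.

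Let $X=W^{1/\alpha}Z$, where $Z$ is independent of $W$ and $E(e^{itZ})=e^{-|t|^\alpha}$. Then $X$ is symmetric and non-degenerate. It has tail index $\alpha$ if $\alpha<2$, and moments of all orders if $\alpha=2$. Its characteristic function is $\varphi(t)=E(e^{-|t|^\alpha W})$. With $\Pi(t)=\prod_k\varphi(\mu_kt)$, the fixed point property gives $\varphi(t)=\sum_j\pi_j\Pi(q^jt)$. Since $\varphi$ is even and $T(x)\sum_j\pi_jx^j=1$,
\[
\sum_k\theta_k\varphi(\mu_kt)=\sum_k\sum_j\theta_k\pi_j\Pi(q^{j+m_k}t)=\Pi(t),\qquad t\in\rr.
\]
Thus $X$ is a solution.\qed

\section{Proof of Theorem~\ref{laplace}}
\label{plaplace}
Define $D$, $d_m$ and $L$ with the weights of Theorem~\ref{laplace}. These are the weights \eqref{theta} of the vector $(\mu_1^2,\ldots,\mu_n^2)$. They sum to one, and by Lemma~\ref{zeros} the only positive zero of $D$ is a simple zero at $s=2$. By the proof of Theorem~\ref{main}(i), either $X$ has moments of all orders, or $\kappa=2$ and $E(X^2)=\infty$.

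Suppose the latter. Differentiating \eqref{eq} at zero gives $D(1)EX=0$, so $EX=0$. As $E|X|^{3/2}<\infty$, it follows that $g=\varphi-1=O(|t|^{3/2})$. In the notation of \eqref{LQ}, the bounded function $u=1-\re\varphi$ then satisfies $Lu=-\re Q(g)=O(|t|^3)$ near zero. Consequently,
\[
D(s)\,E|X|^s\int_0^\infty\frac{1-\cos x}{x^{s+1}}\,dx=\int_0^\infty Lu(t)\,t^{-s-1}dt
\]
stays bounded as $s\uparrow2$. The integral on the left is asymptotic to $1/(2(2-s))$, so its product with $D(s)$ tends to $-D'(2)/2\neq0$. Hence $E(X^2)<\infty$, a contradiction.

Thus all moments are finite, and $EX=0$ as above. Since $d_m=D(m)\neq0$ for $m\geq3$, the recursion \eqref{recursion} determines all the moments from $E(X^2)$. By partial fractions, the characteristic function $1/(1+ct^2)$ with $c=E(X^2)/2$ satisfies the same equation. Its law therefore has the same moments as $X$, and it is determined by its moments.\qed

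\end{document}
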